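# A Short Convergence Proof for Learning Recommendations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Meshram, Manjunath and Karamchandani proposed a projected stochastic gradient algorithm with which a recommendation system learns its strategy from user feedback. Their main theorem says that, almost surely, the strategy converges to a stationary point and the payoff converges to the corresponding value. We prove convergence to the stationary set, and convergence of the payoff, under their hypotheses. The proof uses one inequality and the fact that bounded submartingales converge.**

**The strategy has a single limit whenever the stationary set is countable. For a positive publishing matrix, this covers almost every reward vector. Some such qualification is necessary: we construct an instance of the model, with admissible step sizes, in which the strategy oscillates forever along a segment of stationary points.**

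## I. Introduction

A recommendation system (RS) that is paid for click-throughs has to weigh its revenue against the patience of a user whose interests it does not know. In the model of [1], the RS draws websites from a probability vector until the user accepts one. After each session it updates this vector by a projected stochastic gradient step. The payoff need not be concave, so the aim is to reach the set $B$ of stationary strategies.

Theorem 1 of [1] asserts this convergence for all step sizes that are square summable but not summable. Its proof is a sketch that appeals to the o.d.e. method. One interpolates the iterates, shows that they track a projected o.d.e., and identifies the limit set of that o.d.e.

We give a direct proof. Every sufficiently sharp Moreau envelope of the payoff is a submartingale along the iterates, up to a summable correction. Our observation is that it pays to use all these envelopes together. They approximate the payoff uniformly, so the payoff converges. The gap between an envelope and the payoff then converges too. Its limit must be zero, and this forces stationarity.

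The wording in [1] is that the iterates converge to $x^*\in B$. If this means convergence to $B$, as is usual with the o.d.e. method, we prove the theorem in full. If it means that the whole sequence always has a single limit, the assertion is false, and we give a counterexample.

Section II recalls the model. The complete proof of convergence consists of Section III and a short calculation in Appendix A. Section IV and the other appendices deal only with the question of a single limit.

### A. Literature Survey

The o.d.e. method is presented in [2], [3], and a recent treatment of the projected case is [4]. Davis and Drusvyatskiy [5] used the Moreau envelope as a Lyapunov function for projected stochastic gradient steps. Our Lemma 2 is the calculation in the proof of their Theorem 2.1, with the drift expressed through the gap between the envelope and the payoff. Asi and Duchi [6] combine that technique with a weak Sard assumption.

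The closest earlier result, and the simplest proof that we know, is due to Li and Milzarek [7, Corollary 3.6]. They prove almost sure stationarity in a more general composite setting. Beyond the envelope inequality, they use three ingredients: Lipschitz continuity of the gradient of the envelope, a martingale decomposition of the increments of the iterates, and an argument about excursions between two thresholds. Our proof needs none of these, and no Sard condition. It also gives convergence of the payoff.

Convergence to a single point has been obtained from Łojasiewicz inequalities for related algorithms, under stronger conditions on the step sizes [8]–[10]. The examples of nonconvergence in [11], [12] have nonsmooth objectives, and the steps in [12] are not square summable. Our example has a rational objective and square summable steps. Its mechanism resembles the ratchets of statistical physics [13].

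## II. Model, Notation, and the Learning Algorithm

There are $M$ websites and $N$ topics. Website $m$ covers topic $n$ with probability $p_{m,n}$ and pays $r_m$ for a click-through. Write $P=[[p_{m,n}]]$ for the publishing matrix, and assume that $\sum_m p_{m,n}>0$ for each $n$. For a fixed $0<\epsilon\le 1/M$, the strategies of the RS form the compact convex set
$$\mathcal D=\Big\{x\in\mathbb R^M:\ \sum_m x_m=1,\ x_m\ge\epsilon\Big\}.$$
Define
$$\rho_n=\sum_m x_mp_{m,n},\qquad \bar r_n=\frac1{\rho_n}\sum_m r_mx_mp_{m,n}.$$
There is a $\delta>0$ such that $\delta\le\rho_n\le1$ on $\mathcal D$.

In each session the user wants topic $n$ with probability $\theta_n$. The RS samples websites independently from $x$ until one shows that topic. Thus the session has topic $n$, ends at website $m$, and takes $l\geq 1$ trials with probability
$$\theta_n\,x_mp_{m,n}(1-\rho_n)^{l-1}.\tag{1}$$
Its cost is $c_l=l^\kappa$. With $c_0=0$, the expected payoff is
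$$F(x)=\sum_n\theta_n\big[\bar r_n-\varphi(\rho_n)\big],\qquad \varphi(\rho)=\sum_{l\ge0}(c_{l+1}-c_l)(1-\rho)^l.\tag{2}$$

Let $x(s)$ be the strategy in session $s$, with $x(1)\in\mathcal D$ arbitrary. On observing the outcome $(n,m,l)$, the algorithm of [1] sets
$$G(s)=\frac{r_m-\bar r_n+l(c_{l+1}-c_l)}{x_m(s)}\,e_m,\qquad x(s+1)=\Pi\big[x(s)+a(s)G(s)\big].\tag{3}$$
Here $e_m$ is the $m$th unit vector and $\Pi$ is the Euclidean projection onto $\mathcal D$. The step sizes are deterministic and satisfy
$$a(s)\ge0,\qquad \sum_s a(s)=\infty,\qquad \sum_s a(s)^2<\infty.\tag{4}$$
The stationary set is
$$B=\{x\in\mathcal D:\ \langle\nabla F(x),y-x\rangle\le0\ \text{ for all }y\in\mathcal D\}.$$
This is the condition $\nabla F(x)+z=0$ of [1], where $-z$ lies in the normal cone of $\mathcal D$ at $x$. We write $\mathbb E_s$ for expectation given the history at the start of session $s$.

## III. Convergence of the Learning Algorithm

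The first lemma contains all that we need from the model.

*Lemma 1:* $F$ is smooth on a neighbourhood of $\mathcal D$, and there is a constant $\sigma$ such that
$$\mathbb E_s\,G(s)=\nabla F(x(s)),\qquad \mathbb E_s\|G(s)\|^2\le\sigma^2$$
for every value of $x(s)\in\mathcal D$.

*Proof:* This follows by summing against (1); see Appendix A. ■

In particular, $\|\nabla F\|\le\sigma$ on $\mathcal D$. By Taylor's theorem, there is an integer $L\ge1$ with
$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+L\|y-x\|^2\qquad(x,y\in\mathcal D).\tag{5}$$
For $\lambda\ge L$, define the Moreau envelope and its gap by
$$V_\lambda(x)=\max_{y\in\mathcal D}\big\{F(y)-\lambda\|y-x\|^2\big\},\qquad H_\lambda=V_\lambda-F.$$
Both are continuous on $\mathcal D$. Since $y=x$ is allowed and $F$ is $\sigma$-Lipschitz,
$$0\le H_\lambda\le\max_{t\ge0}(\sigma t-\lambda t^2)=\frac{\sigma^2}{4\lambda}.\tag{6}$$

*Lemma 2:* For every $\lambda\ge L$,
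$$\mathbb E_sV_\lambda(x(s+1))\ge V_\lambda(x(s))+2\lambda a(s)H_\lambda(x(s))-\lambda\sigma^2a(s)^2.$$

*Proof:* Write $x,a,G$ for $x(s),a(s),G(s)$, and let $y$ attain the maximum in $V_\lambda(x)$. Projection does not increase the distance to $y$, so
$$V_\lambda(x(s+1))\ge F(y)-\lambda\|y-x-aG\|^2=V_\lambda(x)+2\lambda a\langle G,y-x\rangle-\lambda a^2\|G\|^2.$$
Take expectations using Lemma 1, and note that (5) gives
$$\langle\nabla F(x),y-x\rangle\ge F(y)-\lambda\|y-x\|^2-F(x)=H_\lambda(x).\qquad■$$

*Theorem 1:* Under (4), the iterates (3) converge to $B$ almost surely. Moreover, almost surely, every limit point $x^*$ of the iterates satisfies
$$x^*\in B\qquad\text{and}\qquad\lim_{s\to\infty}F(x(s))=F(x^*).$$

*Proof:* By Lemma 2, the process $V_\lambda(x(s))+\lambda\sigma^2\sum_{j<s}a(j)^2$ is a bounded submartingale. Hence, almost surely, $V_\lambda(x(s))$ converges for every integer $\lambda\ge L$. By (6), the sequence $F(x(s))$ is a uniform limit of these convergent sequences, so it converges. Therefore $H_L(x(s))$ converges as well.

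Taking expectations in Lemma 2 and summing gives
$$\mathbb E\sum_s a(s)H_L(x(s))<\infty.$$
Since $\sum_s a(s)=\infty$, the limit of $H_L(x(s))$ is almost surely zero.

Let $x^*$ be a limit point. By continuity, $F(x^*)=\lim_s F(x(s))$ and $H_L(x^*)=0$. The second equality says that $y=x^*$ maximises $F(y)-L\|y-x^*\|^2$ over $\mathcal D$. The first-order condition for this maximum is $x^*\in B$. As $\mathcal D$ is compact, $\operatorname{dist}(x(s),B)\to0$. ■

*Remark 1:* This argument applies unchanged to any function with a Lipschitz gradient on a compact convex set, given unbiased gradient estimates with bounded second moments.

## IV. On Convergence to a Single Strategy

*Corollary 1:* If $B$ is finite or countable, then $x(s)$ converges almost surely to a point $x^*\in B$.

*Proof:* The sum $\sum_s a(s)^2\|G(s)\|^2$ has finite expectation, so $x(s+1)-x(s)\to0$ almost surely. Every number between $\liminf x_m(s)$ and $\limsup x_m(s)$ is then the $m$th coordinate of a limit point, and hence of a point of $B$. A countable interval is a single point. ■

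The next statement applies, in particular, to the publishing matrix used in the examples of [1].

*Proposition 1:* Fix $P,\theta,\epsilon,\kappa$, and suppose that some topic with $\theta_n>0$ has $p_{m,n}>0$ for all $m$. Then $B$ is at most countable for Lebesgue almost every reward vector $r$.

*Proof:* See Appendix B. ■

Without an additional hypothesis, a single limit need not exist.

*Theorem 2:* Let $M=5$, $\epsilon=1/10$, $\kappa=1$ and $r=[0,0,0,0,20]$. There exist $N$, $P$, $\theta$, $x(1)$, and positive step sizes satisfying (4), such that $x(s)$ fails to converge with probability at least $1/2$.

*Proof:* See Appendices C–E. ■

Informally, $-F$ has three narrow valleys beside a segment of stationary points. One leads away from the segment and two lead towards it. The valleys are tangent to each other, so very small random steps switch between them. This switching controls how fast the iterates approach the segment. Each valley also pulls the iterates towards a different point of the segment. The step sizes periodically change how often the valleys are visited, which moves the iterates back and forth.

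## V. Summary and Discussion

Using all the Moreau envelopes together reduces the convergence theorem of [1] to one inequality and the submartingale convergence theorem. The payoff always converges, and the strategy always approaches the stationary set.

A single limiting strategy exists under the hypothesis of Corollary 1, but not in general. The step sizes in our counterexample are not monotone. We have not determined whether monotone step sizes guarantee a single limit in every instance.

## Appendix

### A. Proof of Lemma 1

The coefficients of the power series in (2) grow at most polynomially. So $\varphi$ is smooth on $(0,2)$ and may be differentiated term by term, and $F$ is smooth near $\mathcal D$. By (1) and (3), the $m$th coordinate of $\mathbb E_sG(s)$ is
$$\sum_n\theta_np_{m,n}\sum_{l\ge1}(1-\rho_n)^{l-1}\big[r_m-\bar r_n+l(c_{l+1}-c_l)\big]
=\sum_n\theta_np_{m,n}\Big[\frac{r_m-\bar r_n}{\rho_n}-\varphi'(\rho_n)\Big].$$
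This is $\partial F/\partial x_m$. Finally, $\|G(s)\|$ is bounded by a fixed polynomial in $l$, since $x_m\geq\epsilon$. A session has length $l$ with probability at most $(1-\delta)^{l-1}$. The second moment is therefore bounded uniformly on $\mathcal D$. □

### B. Proof of Proposition 1

Put $\pi_{m|n}=x_mp_{m,n}/\rho_n$ and $\pi_m(x)=\sum_n\theta_n\pi_{m|n}$. Then $F$ equals $\langle r,\pi(x)\rangle$ minus a function that does not depend on $r$.

Let $d\ne0$ satisfy $\sum_m d_m=0$. The numbers $t_m=d_m/x_m$ are not all equal. Differentiating in the direction $d$ gives
$$\langle t,D\pi(x)d\rangle=\sum_n\theta_n\Big[\sum_m\pi_{m|n}t_m^2-\Big(\sum_m\pi_{m|n}t_m\Big)^2\Big]>0.$$
Hence $D\pi(x)$ is injective on the tangent space of each face of $\mathcal D$.

On the relative interior of a face of positive dimension, let $\Phi(x,r)$ be the gradient of $F$ along that face. By the injectivity just shown, $\partial\Phi/\partial r$ is onto. The parametric transversality theorem [14, Ch. 2, §3] states that if $0$ is a regular value of a smooth map $\Phi(x,r)$, then it is a regular value of $\Phi(\cdot,r)$ for almost every $r$. For such $r$, the zeros of $\Phi(\cdot,r)$ are isolated. There are finitely many faces, and each point of $B$ is a vertex or such a zero. □

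### C. Instances With a Prescribed Payoff

Take $M,\epsilon,\kappa,r$ as in Theorem 2, and put
$$u=1+\frac{x_1+x_2-x_3-x_4}{2},\qquad v=\frac{x_1-x_2}{\sqrt2},\qquad w=\frac{x_3-x_4}{\sqrt2}.$$
These are orthonormal coordinates on the face $\mathcal D_0=\mathcal D\cap\{x_5=\epsilon\}$. They do not change when a multiple of $e_5$ or of $\mathbf 1=(1,\dots,1)$ is added to $x$. Let
$$\Sigma=\{x\in\mathcal D_0:\ v=w=0,\ 0.8\le u\le1.1\}.$$
Near $\Sigma$ we have $x_1,\dots,x_4>\epsilon$. Write $\xi=(G_1-G_2)/\sqrt2$ and $q=1/20$.

*Lemma 3:* There is an absolute constant $C_0$ with the following property. For any integer $K\ge0$ and any polynomials $Q_0,Q_1$ in two variables of degree at most $K+1$, one can choose $N,P,\theta$ and $b>0$ such that:

1) On $\mathcal D_0$ we have $F=\text{const}-bf$, where
$$f=Q_0(v,w)+u^{-1}Q_1(v/u,w/u)+E(u,v,w),$$
and $E$ is analytic and vanishes to order at least $K+2$ on $v=w=0$.

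2) On $\mathcal D$ we have $\partial_5F-\frac15\sum_m\partial_mF\le-\frac14$.

3) At every strategy, each of the events $\xi\in[1,8]$ and $\xi\in[-8,-1]$ has probability at least $q$. Also, $\Pr(\|G\|>t)\le C_0e^{-t/C_0}$ for all $t\geq 0$.

*Proof:* Consider the Taylor polynomials of order $K+1$ of $1/(1-\alpha v-\beta w)$, for $|\alpha|,|\beta|<1/10$. They span all polynomials of degree at most $K+1$. Indeed, a linear functional that annihilates them annihilates every monomial, as one sees by comparing coefficients in $\alpha,\beta$.

Apply this to $Q_0$, and to $Q_1$ in the variables $v/u,w/u$. We obtain
$$\sum_{n=2}^N\frac{d_n}{\ell_n}=-b_0f,$$
with $f$ of the required form. Each $\ell_n$ is $(1-\alpha_nv-\beta_nw)/2$ or $(u-\alpha_nv-\beta_nw)/2$. We take $b_0>0$ so small that all $|d_n|\le1$.

Using $\sum_m x_m=1$, write $\ell_n$ as a linear form in $x$. Its first four coefficients lie in $[0.2,0.8]$ and its fifth is $1/2$. Define column $n$ of $P$ by
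$$\rho_n=\ell_n+\frac{d_n}2\Big(x_5-\frac{x_1+\dots+x_4}9\Big).$$
Then $p_{m,n}\in[0.1,0.9]$ for $m\le4$, and $p_{5,n}=(1+d_n)/2\in[0,1]$. Since $\varphi(\rho)=1/\rho$, the bracket in (2) is $(20x_5p_{5,n}-1)/\rho_n$. On $\mathcal D_0$ this equals $d_n/\ell_n$.

Give topic 1 the column $(1,1,1,1,0)$, so that its bracket is constant on $\mathcal D_0$. Share the probability $1-\theta_1>0$ equally among the other topics. This proves 1).

Every $\rho_n$ is at least $0.04$ on $\mathcal D$. Hence the gradients of the brackets have an absolute bound, and (1) gives the tail bound in 3). Topic 1 contributes at most $-4\theta_1/5$ to the expression in 2). Thus 2) holds for $\theta_1\in[1/2,1)$ close enough to 1.

Finally, for $m=1,2$, the outcome $(1,m,1)$ has probability $\theta_1x_m\ge q$. It gives $G=e_m/x_m$ with $0.1\le x_m\le0.6$, which completes 3). □

### D. Small Steps Follow a Gradient Path

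Call a $\sigma$-Lipschitz curve $\bar x:[0,t]\to\mathcal D$ a *gradient path* if, at almost every time,
$$\langle\nabla F(\bar x)-\bar x',\,y-\bar x\rangle\le0\quad\text{for all }y\in\mathcal D.\tag{7}$$

*Lemma 4:* Start (3) at $\bar x(0)$ and take $n$ steps of size $\alpha=t/n$. The mean square distance from the last iterate to $\bar x(t)$ is at most $C_t\alpha$, where $C_t$ does not depend on $n$ or on the gradient path.

*Proof:* Let $X_i$ be the iterates, and let $D_i=\mathbb E\|X_i-\bar x(i\alpha)\|^2$. Since projection is nonexpansive, Lemma 1 gives
$$D_{i+1}\le D_i+2\int_{i\alpha}^{(i+1)\alpha}\mathbb E\big\langle X_i-\bar x(i\alpha),\,\nabla F(X_i)-\bar x'(\tau)\big\rangle\,d\tau+O(\alpha^2).$$
Replacing $\bar x(i\alpha)$ by $\bar x(\tau)$ costs $O(\alpha^2)$. By (7), replacing $\bar x'(\tau)$ by $\nabla F(\bar x(\tau))$ can then only increase the integrand. As $\nabla F$ is Lipschitz, we get $D_{i+1}\le(1+C\alpha)D_i+C\alpha^2$ for a constant $C$. Iterate from $D_0=0$. □

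### E. Proof of Theorem 2

*1) The instance.* Set $A=2001$ and $\mu=1/(4A)$. Choose an integer $J\ge2$, and then $0<h\le1/100$, such that
$$\eta:=(1-q)^J+6C_0^2Jh\qquad\text{satisfies}\qquad\eta+h^2\le q\mu/10.$$
Define a polynomial $\psi$ by $\psi(1)=-A$ and
$$\psi'(Y)=\lambda_0(Y-1)(Y-1-h^4)(Y-1-h^2)(Y-2+h^4)(Y-2)^{2j+1},$$
where $\lambda_0>0$ is chosen to make $\psi(1+h^4)=2$. Its local minima are at $1$, $1+h^2$ and $2$.

The variation of $\psi$ on $[1+h^4,2]$ is at most $\lambda_0(1-h^4)^{2j+1}$. Integrating over $[1,1+h^4/2]$ shows that $\lambda_0(1-h^4/2)^{2j+1}$ is bounded in $j$. We can therefore fix $j$ so large that $1<\psi<3$ on $[1+h^4,2]$. Then $\psi\ge-A$ on $\mathbb R$.

Let $I_1,I_2,I_3$ be the closed intervals of radius $\nu$ around the three minima, in increasing order. Put $I=[1-\nu,2+\nu]$ and $I_{12}=[1-\nu,1+h^2+\nu]$. Fix $0<\nu<h^4/2$ so small that
$$\psi<3\ \text{ on }I,\qquad\psi<1-A\ \text{ on }I_1,\qquad\psi>1\ \text{ on }I_2.\tag{8}$$
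Let $K=5\deg\psi$, so that $w^K\psi(v/w^5)$ is a polynomial. Lemma 3 provides an instance with
$$f=w^K\psi(v/w^5)+\frac{w^{K+1}}{(K+2)u^{K+2}}-\frac{vw^{K-4}}{(K-2)u^{K-2}}+E.\tag{9}$$

*2) The step sizes.* Sessions are grouped into rounds $k=k_0,k_0+1,\dots$, where $k_0$ will be large. In round $k$, write
$$\gamma=\gamma_k=k^{-1/4},\qquad Y=v/w^5,\qquad S=(\gamma/w)^5.$$
Asymptotic notation refers to $k\to\infty$, with all the choices above fixed. It is uniform over the states and outcomes considered.

A *move* $(a,t)$ consists of one step of size $a$, called the *kick*, followed by $n$ steps of size $t/(bn)$. By Lemma 4 and Markov's inequality, we can fix a deterministic $n$ with two properties:

- The squares of these $n$ steps sum to at most $k^{-2}$.
- Given a gradient path of duration $t/b$ from the point reached by the kick, the move ends within $\gamma^6$ of its endpoint with probability at least $1-k^{-2}$.

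Round $k$ consists of $J-1$ moves $(\gamma^5,\gamma^{9-K})$ followed by one move $(\gamma^5,\gamma^{3-K})$. If $\lfloor\log_2k\rfloor$ is odd, we call the round *extended* and add a final move $(\gamma^5/h^4,\mu\gamma^{3-K})$. These step sizes satisfy (4).

Start on $\mathcal D_0$ with $u=1$, $Y=1$ and $S=h^2$. We follow the process for as long as each round starts with
$$x_5-\epsilon\le\gamma^5,\qquad Y\in I,\qquad0.81\le u\le1.06,\qquad h^3/2\le S\le2h.\tag{10}$$
In this region $w\asymp\gamma$. Call a round *regular* if every kick has $\|G\|\le\log^2k$ and every move meets the tolerance $\gamma^6$ for the path described next. A round is irregular with conditional probability $O(k^{-2})$.

*3) One move of a regular round.* Near $\Sigma$, the projection only adds multiples of $\mathbf 1$ and $e_5$. So a kick of size $a$ changes $v$ by $a\xi$, and every coordinate by $O(\gamma^5\log^2k)$.

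The path first follows the gradient of $F$ within the hyperplane $\sum_m x_m=1$. By Lemma 3, part 2), it reaches $\mathcal D_0$ in time $O(\gamma^5\log^2k)$. The derivatives of $F$ in $u,v,w$ vanish on $\Sigma$, so they are $O(\gamma)$ here. These three coordinates therefore move by $o(\gamma^5)$, and the path reaches $\mathcal D_0$ with $Y$ replaced by
$$Y^+=Y+(a/\gamma^5)S\xi+o(1).\tag{11}$$
From then on it follows the gradient of $F$ within $\mathcal D_0$. Condition (7) holds on both parts. On the second part this uses Lemma 3, part 2), again.

Rescale time by $b$, so that the motion on $\mathcal D_0$ is $(u,v,w)'=-\nabla f$. For $u\in[0.8,1.1]$, $w\asymp\gamma$ and $Y=O(\log^2k)$, differentiation of (9) gives
$$v'=-w^{K-5}\big(\psi'(Y)+o(1)\big),\qquad w'=-w^{K-1}\big(K\psi(Y)-5Y\psi'(Y)+o(1)\big),$$
and
$$\begin{aligned}
Y'&=-w^{K-10}\big(\psi'(Y)+o(1)\big),\\
(w^2+5v^2)'&=-2Kw^K\big(\psi(Y)+o(1)\big),\\
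(u^K)'&=Kw^{K+1}\big(u^{-4}-Y+o(1)\big).
\end{aligned}\tag{12}$$
In time at most $\gamma^{3-K}$, these equations change $w$ by $o(\gamma)$ and $u$ by $o(1)$. They keep $|Y|\le\max(|Y^+|,3)$. Hence they remain valid throughout the move, and $S$ changes only by a factor $1+o(1)$.

Outside any fixed neighbourhood of its zeros, $|\psi'|$ is bounded below by a positive constant. By the first equation of (12), $Y$ therefore enters $I$ within time $O(\gamma^{10-K}\log^2k)=o(\gamma^{9-K})$ and remains there. We say that the move *settles* in $I$. The signs of $\psi'$ give more:

| Value of $Y^+$ | The move settles in |
|---|---|
| $Y^+\le1$ | $I_1$ |
| $1+2h^4\le Y^+\le2-2h^4$ | $I_2$ |
| $Y^+\le2-2h^4$ | $I_{12}$ |
| $Y^+\ge2$ | $I_3$ |

The same statements hold with $\nu/2$ in place of $\nu$. The tolerance $\gamma^6$ changes $Y$ by only $o(1)$, so the actual iterate also ends the move in the stated interval.

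*4) One round.* We now condition each round, given its starting state, on being regular. For the process stopped when (10) fails, this changes the law by $O(1/k_0)$ in total variation. It changes the probabilities within round $k$ by $o(1)$. Let $\mathbb E^{k}$ denote expectation under this law, given the history at the start of round $k$. Let $u_k,w_k,S_k$ be the values at that time.

By Lemma 3, the event $|\xi|\ge1/(6h)$ has probability at most $6C_0^2h$. From (11) and the table we obtain the following bounds, each up to $o(1)$.

- Each of the first $J$ moves settles in $I_2$ with conditional probability at least $q$. It suffices that $|\xi|\in[1,8]$ and that the kick points towards $3/2$, since then $h^3/3\le S|\xi|\le24h$.
- Such a move, if started in $I_{12}$, settles in $I_{12}$ unless $|\xi|\ge1/(6h)$. If $S_k\le h^3$, the same holds for $I_2$.
- Consequently, move $J$ settles in $I_{12}$ with probability at least $1-\eta$. If $S_k\le h^3$, it settles in $I_2$ with probability at least $1-\eta$.
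- If $S_k\ge h$, move $J$ settles in $I_1$ with probability at least $q^2$. It suffices that move $J-1$ settles in $I_2$ and that the next kick has $\xi\in[-8,-1]$.
- The extra move of an extended round settles in $I_3$ with probability at least $q$, because $S/h^4>2$.

Discard the first $\gamma^{9-K}$ time units of each path in the round. Let $\Psi_k$ and $\bar Y_k$ be the time averages of $\psi(Y)$ and $Y$ over what remains. The remaining time is $(m_k+o(1))\gamma^{3-K}$, where $m_k=1+\mu$ in extended rounds and $m_k=1$ otherwise. We have $\bar Y_k\in I$ and $-A\le\Psi_k\le3$.

By (8) and the bounds above,
$$\begin{aligned}
m_k\mathbb E^k\Psi_k&\ge1-(A+1)\eta-A\mu-o(1)\ge\tfrac12&&\text{if }S_k\le h^3,\\
m_k\mathbb E^k\Psi_k&\le-q^2(A-1)+3+3\mu+o(1)\le-1&&\text{if }S_k\ge h.
\end{aligned}\tag{13}$$
Similarly,
$$\begin{aligned}
\mathbb E^k\bar Y_k-1&\ge\frac{q\mu-2\nu}{1+\mu}-o(1)\ge\frac{q\mu}2&&\text{in extended rounds},\\
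\mathbb E^k\bar Y_k-1&\le2h^2+2\eta+o(1)\le\frac{q\mu}4&&\text{in the other rounds}.
\end{aligned}\tag{14}$$

The kicks, tolerances and discarded time intervals change $w^2$ by $o(\gamma^3)$ and $u$ by $o(\gamma^4)$. Also, $v^2=o(\gamma^3)$ and $\log(\gamma_{k+1}/\gamma_k)=O(\gamma^4)$. Integrating (12) therefore gives
$$\log S_{k+1}-\log S_k=5Km_k(w_k/\gamma_k)^{K-2}\,\gamma_k\big(\Psi_k+o(1)\big),\tag{15}$$
$$u_{k+1}^K-u_k^K=\omega_k\big(u_k^{-4}-\bar Y_k+o(1)\big).\tag{16}$$
Here $\omega_k=Km_k(w_k/\gamma_k)^{K+1}\gamma_k^4\asymp1/k$ is known at the start of round $k$.

*5) The process stays in (10) with high probability.* The first two conditions in (10) are preserved by step 3. By (16), $u_k$ increases when $u_k\le0.82$ and decreases when $u_k\ge1.05$. Its increments are $O(1/k)$, so the third condition is preserved too.

By (13) and (15), there is a constant $C\ge1$ such that the increment $D_k$ of $\log S_k$ satisfies $|D_k|\le C\gamma_k$, and $\mathbb E^kD_k\le-\gamma_k/C$ when $S_k\ge h$. Suppose that an excursion above $h$ begins in round $i$, so that $S_i\le3h/2$. Put $t=1/(C^3\gamma_i)$. For rounds $k\ge i$ in that excursion,
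$$\mathbb E^ke^{tD_k}\le1-t\gamma_k/C+t^2C^2\gamma_k^2\le1.$$
Thus $S_k^t$ is a nonnegative supermartingale during the excursion, which reaches $2h$ with probability at most $(3/4)^t$. This bound is summable in $i$, because $t=i^{1/4}/C^3$.

The same argument applied to $1/S_k$ handles excursions below $h^3$. Hence (10) holds forever with probability tending to 1 as $k_0\to\infty$.

*6) The process does not converge.* The sums of $\omega_k(\bar Y_k-\mathbb E^k\bar Y_k)$, stopped when (10) fails, form a martingale bounded in $L^2$. They converge almost surely.

Consider an outcome on which they converge and (10) holds forever. Suppose that $u_k\to u_\infty$. Summing (16) over dyadic blocks gives
$$\sum_{2^i\le k<2^{i+1}}\omega_k\big(u_\infty^{-4}-\mathbb E^k\bar Y_k\big)\longrightarrow0\qquad(i\to\infty).$$
The total weight of each block lies between two positive constants. By (14), the odd blocks give $u_\infty^{-4}\ge1+q\mu/2$, while the even blocks give $u_\infty^{-4}\le1+q\mu/4$. This is a contradiction.

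Under the original law, $x(s)$ therefore fails to converge with probability tending to 1 as $k_0\to\infty$. Taking $k_0$ large proves the theorem. □
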